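# Learning Bounded Tree-width Bayesian Networks from Wider Super-structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the tree-width of a Bayesian network keeps inference tractable, and requiring its moralised graph to lie within a given super-structure keeps the search space small. We study the two restrictions together: given arbitrary local scores on $n$ nodes and a super-structure of tree-width $t$, find a best network of tree-width at most $w$. Korhonen and Parviainen solved the case $t\le w$ in time $2^{O(t\log t)}n$. We show that this bound does not extend even to $t=w+1$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, that case cannot be solved in time $2^{o(t^2\log t)}n^{O(1)}$, where the little-o is effective. We also give a matching algorithm, with running time $2^{O(t^2\log t)}n$ for all $t$ and $w$. Both bounds reflect an unconditional fact: certifying that two graphs glued along $k$ vertices have tree-width at most $k$ takes $\Theta(k^2\log k)$ bits of communication.

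## 1 INTRODUCTION

### 1.1 Bayesian network learning

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG), and this graph often has to be learned from data. In the score-based approach, the data are summarised by a number $f_v(S)$ for each node $v$ of an $n$-element set $N$ and each candidate parent set $S$. Writing $A_v$ for the parents of $v$ in a DAG $A$, we seek to maximise

$$f(A)=\sum_{v\in N}f_v(A_v)\,.$$

Without further restrictions this task is NP-hard (Chickering, 1996).

### 1.2 Bounded tree-width and super-structures

The *moralised graph* of $A$ is the undirected graph obtained by making each set $A_v\cup\{v\}$ a clique. Its tree-width, also called the tree-width of $A$, governs the cost of the standard inference algorithms. We say that $A$ *lies within* an undirected graph $G$, the *super-structure*, if its moralised graph is a subgraph of $G$.

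Korhonen and Parviainen (2013) introduced this notion of super-structure and gave two exact algorithms. The first finds a best DAG of tree-width at most $w$ in time $3^nn^{w+O(1)}$. The second finds a best DAG within $G$ in time $O((t+1)!\cdot t\cdot 3^t\cdot n)$, given a tree-decomposition of $G$ of width $t$. Each solves a special case of the following problem.

> **Constrained learning.** Given local scores, a super-structure $G$ of tree-width $t$ and an integer $w$, find a highest-scoring DAG that lies within $G$ and has tree-width at most $w$.

The first algorithm covers complete $G$, where $t=n-1$. The second covers $t\le w$, where the bound on the tree-width holds automatically. In both cases the time is $2^{O(t\log t)}n$, so one may hope for the same bound in general. This would be useful for methods that draw a graph of tree-width $w$ and then search within it (Nie et al., 2014), since they could then draw wider graphs.

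Later exact methods for bounded tree-width use integer programming (Parviainen et al., 2014; Nie et al., 2014) and maximum satisfiability (Berg et al., 2014). Parameterised complexity results are known for other constraints on the moralised graph (Grüttemeier and Komusiewicz, 2022). They are also known for the super-structures of Perrier et al. (2008), which constrain only the skeleton of the DAG (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021). These results do not determine the complexity of constrained learning.

### 1.3 A lower bound

Our main result is that a single unit of extra width in the super-structure multiplies the exponent by $t$.

**Theorem 1.** *Let $\iota$ be a positive, computable, non-decreasing and unbounded function. Unless $\mathrm{FPT}=\mathrm{W}[1]$, constrained learning cannot be solved in time $2^{(t^2\log t)/\iota(t)}n^{O(1)}$. This holds even if $t=w+1$, an optimal tree-decomposition of $G$ is given, all scores are $0$ or $1$, and only parent sets of size two have non-zero scores.*

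We prove Theorem 1 in Sections 3 and 4. The idea is to let $\Theta(t)$ gadgets share one clique of size $\Theta(t)$. Each gadget forces a branch of the tree-decomposition to discard the vertices of the clique in a prescribed order. Different branches may use different orders, and each gadget adds only three vertices to the separator through which it is accessed. A separator of size $O(t)$ thus carries $\Theta(t)$ independent permutations.

For comparison, testing whether a given graph has tree-width at most $w$ takes time $2^{O(w^2)}n^4$ (Korhonen and Lokshtanov, 2023). Theorem 1 excludes even this dependence on $w$ for learning.

### 1.4 A matching algorithm

The exponent in Theorem 1 is the right one.

**Theorem 2.** *Constrained learning can be solved in time $2^{O(t^2\log t)}n$, counting each access to, addition of and comparison of scores as one step.*

The proof is in Section 6. It is a dynamic programme over a tree-decomposition of $G$, and the issue is how much a partial solution must reveal about its moralised graph. The classical dynamic programmes for tree-width use $2^{O(k^3)}$ states for bags of size $k$ (Lagergren and Arnborg, 1991; Bodlaender and Kloks, 1996). The faster algorithm of Korhonen and Lokshtanov (2023) works on one fixed graph and is not of this form. In Section 5 we determine the necessary number of states, with no complexity assumption.

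**Theorem 3.** *Consider pairs of graphs that share exactly a fixed set of $k$ vertices, and call a pair good if its union has tree-width at most $k$. The least number of product sets $\mathcal H\times\mathcal J$ whose union is the set of good pairs is $2^{\Theta(k^2\log k)}$.*

In other words, the non-deterministic communication complexity of the test is $\Theta(k^2\log k)$. We are not aware of an earlier lower bound of order even $k^2$.

The upper bounds build on known ideas. Section 5.1 is a version, for a single separator, of the dealternation lemma of Bojańczyk and Pilipczuk (2017), who state a quadratic bound on the number of pieces into which a separator cuts an optimal decomposition. We prove the form we need from scratch. The proof combines the exchange argument behind the typical sequences of Bodlaender and Kloks (1996) with contraction along disjoint paths, as used by Bellenbaum and Diestel (2002), Bodlaender and Koster (2006), and Korhonen and Lokshtanov (2023). Replacing one side of a separator by a representative graph goes back at least to Fellows and Langston (1989).

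## 2 PRELIMINARIES

### 2.1 Tree-width

A *tree-decomposition* of a graph is a tree whose nodes $i$ carry vertex sets $X_i$, called *bags*. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. Its *width* is the largest bag size minus one, and the *tree-width* of the graph is the least possible width. We use the following standard facts; see e.g. Kloks (1994).

**Lemma 4.**

1. *Every clique lies in a bag. If two graphs of tree-width at most $w$ intersect in a clique of both, then their union has tree-width at most $w$.*
2. *If $j$ is on the tree path from $i$ to $i'$, then $X_j$ meets every path of the graph from $X_i$ to $X_{i'}$.*
3. *Taking a minor does not increase tree-width.*
4. *A graph of tree-width at most $w$ with a clique $Q$ is a spanning subgraph of a chordal graph of tree-width at most $w$ that has a perfect elimination ordering ending with $Q$. In such an ordering, two vertices are adjacent whenever they are joined by a path whose inner vertices precede both.*

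We also use two algorithms for $n$-vertex graphs. If the tree-width is $t$, then a decomposition of width at most $2t+1$ can be found in time $2^{O(t)}n$ (Korhonen, 2021). Whether the tree-width is at most $w$ can be decided in time $2^{O(w^2)}n^4$ (Korhonen and Lokshtanov, 2023).

An *$X$-graph* is a graph whose vertex set contains $X$. Its other vertices are *private*. For $X$-graphs $H$ and $J$, we write $H\oplus J$ for their union, with the private vertices taken to be distinct. Given $w$, we call $H$ and $J$ *compatible* if $H\oplus J$ has tree-width at most $w$.

We write $H\preceq T$ if every $X$-graph compatible with $T$ is compatible with $H$. This relation is transitive and has two immediate properties.

- *Minors.* If $H$ is obtained from $T$ by deletions and contractions that keep the vertices of $X$ present and distinct, then $H\preceq T$.
- *Substitution.* If $H\preceq T$, then $H\oplus J\preceq T\oplus J$ as $X'$-graphs, for every $X$-graph $J$ and every set $X'$ of vertices of $J$.

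### 2.2 Bayesian networks

Within a super-structure $G$, a parent set $S$ is available to $v$ only if $S\cup\{v\}$ is a clique of $G$. There are at most $2^{O(t)}n$ such pairs $(v,S)$. The input may list the scores of all of them or only the non-zero scores, and our results hold under both conventions. Logarithms are to base two, and in asymptotic bounds we assume $t\ge2$.

### 2.3 Hardness

In the *multicoloured clique* problem we are given a graph whose $h$ vertices are partitioned into $\kappa$ independent sets, and we ask for a clique with a vertex in each. The problem is W[1]-hard (Fellows et al., 2009). Thus, unless $\mathrm{FPT}=\mathrm{W}[1]$, it cannot be solved in time $g(\kappa)h^{O(1)}$ for any computable $g$.

We derive a running time bound from this by letting $t$ grow slowly with $h$. This method goes back to Cai and Juedes (2003). Molter (2026) develops it as a replacement for arguments based on the exponential time hypothesis, following the reported refutation of that hypothesis.

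## 3 COMPARING PERMUTATIONS

In this section we construct a graph whose tree-width tests two permutations for equality. As in the hardness proof of Arnborg et al. (1987), the width depends on the order in which the vertices of a clique leave the bags.

Let $m\ge2$ and $w\ge2m+2$. The *core* is a set

$$C=C_1\cup\dots\cup C_m\cup\{z\}$$

of $2m+1$ vertices, where $C_1,\dots,C_m$ are disjoint pairs. A *lock* consists of the core, a set $L$ of three further vertices, and a set $P$ of $w-2m-2$ further vertices. Its edges make $C\cup P$ a clique and $L\cup P$ a clique. Note that a lock has $w+2$ vertices, one too many for a bag.

Let $\pi$ be a permutation of $\{1,\dots,m\}$. A *$\pi$-key* on the lock consists of $m$ new vertices $d_1,\dots,d_m$, where the neighbourhood of $d_j$ is

$$L\cup\{z\}\cup C_{\pi(j)}\cup C_{\pi(j+1)}\cup\dots\cup C_{\pi(m)}\,.$$

**Lemma 5.** *A lock with a $\pi$-key and a $\rho$-key has tree-width at most $w$ if and only if $\pi=\rho$.*

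*Proof.* Let the keys be $d_1,\dots,d_m$ and $e_1,\dots,e_m$. If $\pi=\rho$, take the bags

$$P\cup\{z\}\cup C_{\pi(j)}\cup\dots\cup C_{\pi(m)}\cup\{d_1,e_1,\dots,d_j,e_j\}$$

for $j=1,\dots,m$, followed by a bag consisting of $P$, $L$ and both keys. Arranged in a path, these form a tree-decomposition. Each has size $|P|+2m+3=w+1$.

For the converse, let $K(F)$ denote the set of key vertices with a neighbour in $F\subseteq C$. If $z\in F$, then $|K(F)|=2m$. Otherwise let $I$ index the pairs that $F$ meets. The $\pi$-key then contributes $\max\{j:\pi(j)\in I\}$ vertices to $K(F)$, or none if $I$ is empty. This number is at least $|I|$, with equality only if $I=\{\pi(1),\dots,\pi(|I|)\}$. The same holds for $\rho$. In particular,

$$|K(F)|\ge|F|\qquad\text{whenever }F\ne C\,.\tag{1}$$

Now take a tree-decomposition of width at most $w$. By adding a leaf, we may assume that some bag equals $C\cup P$. Consider the path from this bag to a bag containing $L\cup P$. By subdividing, we may assume that consecutive bags on the path differ in at most one vertex. All of them contain $P$.

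Write these bags as $P\cup Y_0,\dots,P\cup Y_q$, with each $Y_i$ disjoint from $P$, stopping at the first one that contains $L$. Then $Y_0=C$ and $|Y_i|\le2m+3$. The sets $F_i=C\setminus Y_i$ grow with $i$. We claim that

$$K(F_i)\subseteq Y_i\qquad\text{for all }i<q\,.\tag{2}$$

Indeed, some $u\in L$ is missing from $Y_i$. A key vertex adjacent to $c\in F_i$ is a common neighbour of $c\in Y_0$ and $u\in Y_q$. It therefore lies in $Y_i$ by Lemma 4(2).

The set $Y_q$ arises from $Y_{q-1}$ by adding a vertex of $L$. Hence it contains $C\setminus F_{q-1}$, $K(F_{q-1})$ and $L$. If $F_{q-1}\ne C$, then (1) gives $|Y_q|\ge2m+4$, which is impossible. So all vertices of $C$ leave the bags, one at a time, before index $q$.

Suppose that $Y_i$ arises from $Y_{i-1}$ by removing $c\in C$. By (2), the set $Y_{i-1}$ contains $c$, $C\setminus F_i$ and $K(F_i)$. Thus $2m+2-|F_i|+|K(F_i)|\le2m+3$, that is,

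$$|K(F_i)|\le|F_i|+1\,.$$

For $1\le j<m$, apply this at the removal that makes $|F_i|=2j-1$. We get $|K(F_i)|\le2j<2m$, so $z\notin F_i$ and $F_i$ meets at least $j$ pairs. Each key therefore contributes exactly $j$ vertices, and

$$\{\pi(1),\dots,\pi(j)\}=\{\rho(1),\dots,\rho(j)\}\,.$$

As this holds for all $j<m$, we have $\pi=\rho$. □

We will use many locks that have the same core and are otherwise disjoint. Suppose that each carries two keys. Since the core is a clique, Lemmas 4(1) and 5 show that the union has tree-width at most $w$ exactly when the two keys agree on every lock.

## 4 HARDNESS OF LEARNING WITH WIDER SUPER-STRUCTURES

We now prove Theorem 1. Let $\Gamma$ be an instance of multicoloured clique with $h$ vertices and classes $V_1,\dots,V_\kappa$, where $\kappa\ge2$. We call the vertices and edges of $\Gamma$ *items*. They fall into $\kappa+\binom\kappa2$ *groups*: the classes $V_i$, and the sets of edges between two given classes. We may assume that no group is empty.

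Let $m\ge2$ be the least integer with $(m!)^m\ge h$, so that $m^2\log m=O(\log h)$. Give the vertices $u$ of $\Gamma$ distinct *names* $(\pi_{u,1},\dots,\pi_{u,m})$, each a tuple of permutations of $\{1,\dots,m\}$. Put

$$\zeta=2m+1+3\kappa(\kappa-1)m+\kappa+\binom\kappa2\,,\qquad w=\zeta+m+2\,.$$

**Locks and keys.** On a common core $C$, create a lock $(i,j,p)$ for each ordered pair $(i,j)$ of distinct classes and each $p\in\{1,\dots,m\}$. Every item owns some keys, and all keys are vertex-disjoint.

- A vertex $u\in V_i$ owns a $\pi_{u,p}$-key on lock $(i,j,p)$, for all $j\ne i$ and all $p$.
- An edge $\{u,v\}$ with $u\in V_i$ and $v\in V_j$ owns a $\pi_{u,p}$-key on lock $(i,j,p)$ and a $\pi_{v,p}$-key on lock $(j,i,p)$, for all $p$.

**Switches.** Every item $a$ also has a *switch* on $w+2$ new vertices. This is a complete graph with two disjoint edges removed. We call the two missing pairs $\mathrm{on}(a)$ and $\mathrm{off}(a)$.

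**Demands.** Let $U$ be the set of all vertices created so far. A *demand* is a set of pairs from $U$, and a graph on $U$ *meets* it if at least one of the pairs is an edge. Our demands are

1. $\{e\}$, for each edge $e$ of a lock or a switch;
2. $\{\mathrm{on}(a):a\in\mathcal G\}$, for each group $\mathcal G$; and
3. $\{\mathrm{off}(a),e\}$, for each item $a$ and each edge $e$ of a key owned by $a$.

**Lemma 6.** *Some graph on $U$ of tree-width at most $w$ meets all demands if and only if $\Gamma$ has a multicoloured clique.*

*Proof.* Given a clique, call its vertices and edges *chosen*. Take all edges of the locks and switches. Add $\mathrm{on}(a)$ and the edges of all keys of $a$ for each chosen item $a$, and add $\mathrm{off}(a)$ for every other item. This meets all demands. Each switch is a component on $w+2$ vertices with an edge missing, so it has tree-width $w$. Unused key vertices are isolated. Each lock carries exactly two keys, and they agree. Hence the tree-width is at most $w$.

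Conversely, take a graph of tree-width at most $w$ that meets all demands. From each group choose an item $a$ such that $\mathrm{on}(a)$ is an edge. Then $\mathrm{off}(a)$ is not an edge, since otherwise the switch would be a clique on $w+2$ vertices. Hence all keys of $a$ are present.

Let $u$ be the vertex chosen from $V_i$, and let $u'$ be the end in $V_i$ of the edge chosen between $V_i$ and $V_j$. Lemma 5, applied to the locks $(i,j,p)$ for all $p$, shows that $u$ and $u'$ have the same name. So $u=u'$, and the chosen items form a clique. □

**Scores.** We create edges by moralisation, as in the NP-hardness proof of Korhonen and Parviainen (2013). The node set consists of $U$ and one node for each demand $d$. We set $f_d(S)=1$ if $S$ is one of the pairs in $d$, and all other scores are $0$. The super-structure $G$ has an edge for every pair that occurs in a demand. It also joins each node $d$ to all vertices of its pairs.

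If the score of a DAG equals the number of demands, then its moralised graph restricted to $U$ meets all demands. Conversely, take a graph as in Lemma 6, and give each node $d$ a pair from $d$ that is an edge as its parent set. The resulting DAG lies within $G$. Its moralised graph is a subgraph of the given graph with triangles glued onto edges, so its tree-width is at most $w$. Thus the optimal score equals the number of demands if and only if $\Gamma$ has a multicoloured clique.

**Lemma 7.** *The super-structure $G$ has tree-width $w+1$.*

*Proof.* Each switch is a clique of $G$ on $w+2$ vertices, which gives the lower bound.

For the upper bound, let $Z$ consist of the core, the sets $L$ of all locks, and the nodes for demands of type 2. Then $|Z|=\zeta$. We use $Z$ as the root bag. For each lock, the root has a child containing the $w+2$ vertices of that lock. For each item $a$, it has a child

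$$Z_a=Z\cup\mathrm{on}(a)\cup\mathrm{off}(a)\,.$$

Below $Z_a$ we place a bag containing the switch of $a$. For each key of $a$, we also place there a bag containing $Z_a$ and the $m$ vertices of the key. These bags have size $w+2$.

A node for a demand of type 1 or 3 has at most four neighbours, and they lie together in one of the bags above. We put the node and its neighbours in a leaf attached to that bag. □

The instance, with its non-zero scores and this decomposition, can be built in polynomial time. We have $t=w+1=O(\kappa^2m)$, and so

$$t^2\log t\le c\,\kappa^5\log h$$

for an absolute constant $c$. Listing the zero scores as well costs a factor $2^{O(t)}\le2^{O(\kappa^4)}h$.

Suppose that an algorithm as in Theorem 1 exists, and run it on this instance. If $\iota(t)\ge c\kappa^5$, then $2^{(t^2\log t)/\iota(t)}\le h$. Otherwise $t$ is bounded by a computable function of $\kappa$. In both cases we solve multicoloured clique in time $g(\kappa)h^{O(1)}$ for a computable $g$. This proves Theorem 1.

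## 5 DECOMPOSING GRAPHS

In this section we show that a small family of graphs can stand in for all graphs on one side of a separator. We first find a tree-decomposition that seldom alternates between the two sides. We then replace each long piece of one side by a standard graph.

Throughout, $X$ is a set with $|X|\le k$, and $w\le k$. Let $H$ and $J$ be compatible $X$-graphs, with private vertex sets $B$ and $R$ respectively, and let $M=H\oplus J$. There are no edges between $B$ and $R$.

### 5.1 Decompositions with few alternations

For a vertex set $D$ of $M$, the *boundary* $\partial D$ is the set of vertices outside $D$ with a neighbour in $D$. Let $M\langle D\rangle$ be the graph $M[D\cup\partial D]$ with $\partial D$ made into a clique. A non-empty connected set $D$ is a *block* if $M\langle D\rangle$ has tree-width at most $w$.

For a connected set $D$ and $v\in D$, we call the components of $M[D\setminus\{v\}]$ the *parts*. We say that $v$ is a *pivot* of $D$ if all parts are blocks. Every part $D'$ satisfies

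$$v\in\partial D'\subseteq\partial D\cup\{v\}\,.\tag{3}$$

The next lemma is a form of the recurrence of Arnborg et al. (1987).

**Lemma 8.** *A non-empty connected set $D$ is a block if and only if $|\partial D|\le w$ and $D$ has a pivot.*

*Proof.* Suppose that $|\partial D|\le w$ and $v$ is a pivot. Glue the graphs $M\langle D'\rangle$ of the parts onto a clique on $\partial D\cup\{v\}$. The result contains $M\langle D\rangle$ and has tree-width at most $w$.

Conversely, let $D$ be a block. Contracting $D$ in $M\langle D\rangle$ gives a clique, so $|\partial D|\le w$. Apply Lemma 4(4) to $M\langle D\rangle$ and the clique $\partial D$, and let $v$ be the last vertex of $D$ in the ordering. Each part $D'$ precedes all of $\partial D'$, so $\partial D'$ is a clique of the chordal graph. That graph therefore contains $M\langle D'\rangle$, and $D'$ is a block. □

A block $D$ is *active* if it meets $X$. For such a block we write

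$$Y=D\cap X\,,\qquad W=\partial D\cap X\,,\qquad s=s(D)=|Y|\,.$$

A pivot $v$ of $D$ is *quiet* if some part $D'$ has $D'\cap X=Y$ and $\partial D'\cap X=W$. In that case we call $D\to D'$ a *step*. It is an *$R$-step* or a *$B$-step* according to the side that contains $v$. The other parts avoid $X$ and are adjacent to $v$, so they lie on the same side as $v$.

A *descent* is a possibly empty sequence of consecutive steps. The sets $Y$ and $W$ are constant along it. Its *runs* are its maximal segments of steps on the same side. An active block is *terminal* if it has a pivot that is not quiet. Since steps shrink the block, every active block has a descent to a terminal block. We aim to find one with $O(s)$ runs.

Put $r(D)=|\partial D\cap R|$ and $b(D)=|\partial D\cap B|$. The set $\partial D\cap B$ depends only on $D\setminus R$, so an $R$-step leaves it unchanged. The symmetric statement holds for $B$-steps. The *gain* of a run is the net change in $|\partial D|$ along it. This is the change in $r$ for an $R$-run and the change in $b$ for a $B$-run.

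**Lemma 9.** *If a run of non-negative gain is directly followed by a run of non-positive gain, then using their pivots with the second run first gives a descent with the same ends.*

*Proof.* By symmetry, let the first run be an $R$-run. There are sets $R_0\supset\dots\supset R_p$ in $R$ and $B_0\supset\dots\supset B_q$ in $B$ such that, with $D_{ij}=R_i\cup Y\cup B_j$, the two runs are

$$D_{00}\to\dots\to D_{p0}\to\dots\to D_{pq}\,.$$

Every $D_{ij}$ is connected. Indeed, it contains the connected set $D_{pq}\supseteq Y$. Each vertex of $R_i$ reaches $Y$ within $R_i\cup Y$, because $D_{i0}$ is connected. Likewise each vertex of $B_j$ reaches $Y$ within $B_j\cup Y$.

Since $D_{pq}\subseteq D_{ij}\subseteq D_{00}$, we also have $\partial D_{ij}\cap X=W$. Hence $|\partial D_{ij}|=r_i+b_j+|W|$, where $r_i$ depends only on $i$ and $b_j$ only on $j$. The assumptions say that $r_0\le r_p$ and $b_q\le b_0$. Therefore

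$$|\partial D_{0j}|\le|\partial D_{pj}|\le w\qquad\text{and}\qquad|\partial D_{iq}|\le|\partial D_{i0}|\le w\,.$$

Consider the sequence $D_{00},\dots,D_{0q},\dots,D_{pq}$. Removing the appropriate pivot from one of these sets leaves the next set, together with the same inactive parts as in the original descent. Applying Lemma 8 backwards from $D_{pq}$, we see that all these sets are blocks and that they form a descent. □

Call a descent *economical* if no descent with the same ends has fewer runs. In a descent with at least three runs, an exchange as in Lemma 9 reduces the number of runs. So in an economical descent with at least three runs, a run of non-negative gain can only be followed by a run of positive gain. Its sequence of gains thus consists of

$$p^-\text{ negative terms, then at most one zero, then }p^+\text{ positive terms,}\tag{4}$$

for some $p^-,p^+\ge0$.

Call an active block *thin* if $\min\{r(D),b(D)\}\le s$, and *loose* if $|\partial D|\le w-s$.

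**Lemma 10.** *A loose block $D$ has a descent of at most $s$ steps to a thin or terminal block.*

*Proof.* Let $U_R=\partial D\cap R$ and $U_B=\partial D\cap B$. In $M[D\cup U_R\cup U_B]$, let $Z$ be a smallest vertex set that meets all paths from $U_R$ to $U_B$. It may contain ends of such paths. The set $Y$ meets all these paths, so $|Z|\le s$. By Menger's theorem there are $|Z|$ disjoint paths from $U_R$ to $U_B$ with inner vertices in $D$. Each contains exactly one vertex of $Z$.

Let $K$ be a component of $M[D\setminus Z]$. It cannot have neighbours in both $U_R\setminus Z$ and $U_B\setminus Z$. By symmetry, suppose that it has none in $U_B\setminus Z$. Then $\partial K\subseteq W\cup U_R\cup Z$, and in particular $b(K)\le s$.

In $M\langle D\rangle$, contract into each vertex of $Z$ the portion of its path that leads to $U_B$. These portions avoid $K$, since otherwise $K$ would have a neighbour in $U_B\setminus Z$. They also avoid $W$ and $U_R\setminus Z$, and each contains a vertex of the clique $\partial D$. So $W\cup U_R\cup Z$ becomes a clique. Thus $M\langle K\rangle$ is a minor of $M\langle D\rangle$, and $K$ is a block.

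More generally, for $Z'\subseteq Z$, every component $K$ of $M[D\setminus Z']$ is a block. We show this by downward induction on $|Z'|$. If $K$ avoids $Z$, it is one of the components just treated. Otherwise every vertex of $K\cap Z$ is a pivot by induction, and $|\partial K|\le|\partial D|+s\le w$, so Lemma 8 applies.

Now start from $D$ and use vertices of $Z$ as pivots for as long as they are quiet. After at most $s$ steps we reach a terminal block or a component of $M[D\setminus Z]$. In the latter case the block is thin. □

**Lemma 11.** *Every active block $D$ has a descent with at most $12s(D)$ runs to a terminal block.*

*Proof.* We make two observations.

First, every active block has a descent with at most $2s$ runs to a thin or terminal block. Take an economical descent to a terminal block, and suppose that it has more than $2s$ runs. Then $p^-\ge s$ or $p^+\ge s$ in (4). If $p^-\ge s$, the block after $s$ runs is loose. Otherwise the block after $p^-<s$ runs is loose, because the remaining runs increase the boundary size by at least $s$ and end at size at most $w$. In both cases Lemma 10 completes the descent.

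Second, an economical descent between two thin blocks has at most $4s+3$ runs. We may assume that (4) applies. One of $r$ and $b$ starts at a value of at most $s$, and it decreases in every other one of the first $p^-$ runs. Hence $p^-\le2s+1$. The same argument from the other end gives $p^+\le2s+1$.

Now go from $D$ to a thin or terminal block $D_1$ by the first observation. If $D_1$ is not terminal, go economically to an inclusion-minimal thin block $D_2$ among those reachable from $D_1$. If $D_2$ is not terminal, take one step and apply the first observation again. By the choice of $D_2$, the block reached is not thin, so it is terminal. The number of runs is at most $2s+(4s+3)+1+2s\le12s$. □

**The trunk.** We build a rooted forest of active blocks, called the *trunk*. Its roots are the components of $M$ that meet $X$. From each root we follow a descent given by Lemma 11 and then apply a pivot that is not quiet. The active parts become children, and we continue from each of them in the same way. Each trunk block $D$ thus receives a pivot $v_D$, and we call $\partial D\cup\{v_D\}$ its *bag*.

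By (3), the bags consist of pivots, and those containing a given pivot form a subtree. An edge between $v_D$ and $v_E$ lies in the bag of $D$ or of $E$, since one of these blocks does not contain the pivot of the other.

The vertices that are not pivots are partitioned into *side blocks*, namely the inactive parts and the components of $M$ that avoid $X$. Each side block lies in $R$ or in $B$. Its boundary is empty or lies in the bag of the block from which it was cut.

The blocks at which the descents end are of three kinds.

1. The pivot is in $X$. There are at most $k$ such blocks.
2. The pivot is not in $X$, and there are at least two children. There are at most $k$ such blocks, since the trunk has at most $k$ leaves.
3. The pivot is not in $X$, there is one child $D'$, and some $x\in X$ is *lost*, meaning that $x\in\partial D\setminus\partial D'$.

A vertex lost at $D$ has no neighbour in any later block of that branch. So the blocks of the third kind that lose a given $x$ are disjoint, and their values of $s$ sum to at most $k$. Hence the sum of $s(D)$ over all three kinds is at most $3k^2$. The trunk therefore has at most $3k^2$ descents and at most $36k^2$ runs.

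### 5.2 Templates

We describe our standard graphs by short *programs*. A program starts from the edgeless graph on $X$ and maintains a list of vertices. The list is initially empty and is always a clique. The instructions are as follows, where $\ell\ge2$ is a parameter that is not part of the program.

- **Add.** Take a specified vertex of $X$ that is not on the list, or a new private vertex. Join it to all vertices on the list and append it.
- **Drop.** Remove from the list the entry at a specified position, at most $k+1$.
- **Save** and **Restore.** Push a copy of the list onto a stack, or replace the list by one popped from the stack.
- **Tube$(\beta,\gamma)$**, where $1\le\gamma\le\beta\le k$. Let $W$ be the set of entries in $X$, and let $y_1,\dots,y_b$ be the private entries, where $b\le\beta$. Create vertices $y_{b+1},\dots,y_{\beta\ell}$, and make $W\cup\{y_i,\dots,y_{i+\beta}\}$ a clique for $1\le i\le\beta\ell-\beta$. Replace the private entries by the last $\gamma$ of the vertices $y_i$.

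We discard programs that cannot be executed. The $X$-graph built by a program $\Pi$ is the *template* $T_\ell(\Pi)$. There are $O(k^2)$ different instructions, so there are $2^{O(k^2\log k)}$ programs of length $O(k^2)$.

**Lemma 12.** *For compatible $H$ and $J$ there is a program $\Pi$ of length $O(k^2)$ such that $H\preceq T_\ell(\Pi)$ for some $\ell$, and $T_\ell(\Pi)$ is compatible with $J$ for every $\ell$.*

*Proof.* Call a path $D_0,\dots,D_p$ in the trunk a *stretch* in either of two cases:

- it is a $B$-run; or
- $p=1$, the block $D_0$ is of the third kind, and $\partial D_0\setminus\partial D_1$ contains a vertex of $B$.

In the second case the pivot lies in $B$, since otherwise the boundary in $B$ would not change. Also $b(D_1)\le b(D_0)$ by (3). So in both cases, putting $\beta=w-|\partial D_0\setminus B|$, we have $b(D_i)\le\beta$ for all $i\le p$. Moreover, $\partial D_i\setminus B$ is the same for all $i<p$.

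We say that $D_0,\dots,D_{p-1}$ belong to the stretch. Trunk blocks that belong to no stretch are *ordinary*.

**The program.** Fix $\ell=|B|+2$. We traverse the trunk depth first, using Save and Restore at the roots and at blocks with several children. On arrival at $D$, the list will consist of $\partial D\cap X$ and one private vertex for each vertex of $\partial D\cap B$, called its *proxy*.

At an ordinary block $D$, we add $v_D$ if it is in $X$, and add a new proxy for it if it is in $B$. Before entering a child, we drop the entries that it does not need.

For a stretch we execute Tube$(\beta,b(D_p))$ and then drop any lost vertices of $X$. It remains to assign proxies inside the tube. Let $S_i=\partial D_i\cap B$, and let $v_i$ be the pivot of $D_i$. Starting with $i=0$, we scan $y_{\beta+1},y_{\beta+2},\dots$ in order. We keep the proxies of $S_i$ in the *window* formed by the $\beta$ vertices that precede the next vertex $y$. There are two ways to use $y$.

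- A *refresh* makes $y$ the new proxy of the member of $S_i$ whose proxy is oldest. It does nothing if $S_i$ is empty.
- An *advance* makes $y$ the proxy of $v_i$ and increases $i$ by one.

A refresh always keeps the proxies in the window. An advance does so unless the oldest vertex of the window is the proxy of a member of $S_{i+1}\setminus\{v_i\}$. By (3), this set has at most $\beta-1$ members. So the obstacle cannot occur at $\beta$ consecutive positions, and we can advance after fewer than $\beta$ refreshes.

After $p\le|B|$ advances, at least $\beta$ vertices remain, and we use them all for refreshes. The proxies of $S_p$ are then the last $|S_p|$ vertices of the tube, as required.

**Length.** An $R$-step produces no instruction. There are $O(k^2)$ Add and Tube instructions, and $O(k)$ Save and Restore instructions. Blocks of the first two kinds have $O(k)$ children in total, and each child needs at most $k+1$ drops. Every other drop removes a vertex of $X$ lost at a block of the third kind, and each vertex is lost at most $k$ times. So the length is $O(k^2)$.

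**Comparison with $H$.** Let $H^*$ be the graph on the pivots outside $R$ in which every trunk bag, with its vertices in $R$ removed, is a clique. Glue onto $H^*$ the graphs $M\langle K\rangle$ of the side blocks $K\subseteq B$. The result contains $H$, so $H\preceq H^*$ by Lemma 4(1).

For each pivot $u\in B$, the vertices that ever serve as its proxy form a connected set in $T_\ell(\Pi)$. These sets are disjoint. Contract each of them to the corresponding $u$. The clique of $H^*$ for an ordinary block is then present, because the list is a clique. The clique for a block in a stretch is present because, at its advance, $W$, the window and $y$ form a clique. Hence $H\preceq H^*\preceq T_\ell(\Pi)$.

**Compatibility with $J$.** In the bag of each ordinary block, replace the vertices of $B$ by their current proxies. Replace the bags belonging to each stretch by the path of bags

$$(\partial D_0\setminus B)\cup\{y_i,\dots,y_{i+\beta}\}\,,\qquad i=1,\dots,\beta\ell-\beta\,.$$

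All bags have size at most $w+1$, and those containing a given vertex still form a subtree. They cover the edges of $T_\ell(\Pi)$. They also cover the edges of $J$ between pivots, since a block whose pivot is outside $B$ is ordinary.

A side block $K\subseteq R$ is a component of $M$ or was cut from an ordinary block. In the latter case the new bag of that block contains $\partial K$. So we can attach a decomposition of $M\langle K\rangle$ for each such $K$. Joining the resulting trees gives a decomposition of $T_\ell(\Pi)\oplus J$ of width at most $w$.

Changing $\ell$ only changes the lengths of the inserted paths of bags. So compatibility holds for every $\ell\ge2$. □

The value of $\ell$ in this proof depends on $H$. We remove this dependence by applying Lemma 12 to the tubes themselves.

**Lemma 13.** *There is a number $\lambda=2^{O(k^2\log k)}$, depending only on $k$, such that $T_\ell(\Pi)\preceq T_\lambda(\Pi)$ for all $\Pi$ and $\ell$.*

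*Proof.* Fix $W$ and $\beta$, and let $U_\ell$ be the union of the cliques made by a Tube instruction. Divide its vertices $y_i$ into $\ell$ consecutive layers of size $\beta$. We regard $U_\ell$ as an $X'$-graph, where $X'$ consists of $W$, the first layer and the last layer. Then $|X'|\le3k$. Contracting the edges $\{y_i,y_{i+\beta}\}$ for $i\le\beta$ shows that $U_\ell\preceq U_{\ell+1}$.

Let $q=2^{O(k^2\log k)}$ bound the number of programs in Lemma 12 when $k$ is replaced by $3k$, and put $\lambda=q+2$. Suppose that $U_{\ell+1}\not\preceq U_\ell$ for all $\ell=2,\dots,\lambda$. For each such $\ell$, choose $J_\ell$ compatible with $U_\ell$ but not with $U_{\ell+1}$.

Lemma 12 gives the same program for two of the pairs $(U_\ell,J_\ell)$, say those with indices $\ell<\ell'$. Some template $T$ of this program satisfies $U_{\ell'}\preceq T$, and all its templates are compatible with $J_\ell$. As $U_{\ell+1}\preceq U_{\ell'}\preceq T$, the graph $J_\ell$ is compatible with $U_{\ell+1}$, a contradiction.

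So $U_{\ell+1}\preceq U_\ell$ for some $\ell\le\lambda$. A further layer attaches only to $W$ and the last layer. By substitution, the same relation therefore holds for all larger $\ell$. Hence $U_\ell\preceq U_\lambda$ for every $\ell$.

A tube meets the rest of its template only in $X'$. Substituting the tubes one at a time proves the lemma. □

Let $\mathcal T(X)$ be the family of templates $T_\lambda(\Pi)$, where $\Pi$ ranges over all programs within the length bound of Lemma 12. Lemmas 12 and 13 give the following.

**Theorem 14.** *Let $|X|\le k$ and $w\le k$. The family $\mathcal T(X)$ consists of $2^{O(k^2\log k)}$ graphs of size $2^{O(k^2\log k)}$, and it can be listed in time $2^{O(k^2\log k)}$. For all compatible $X$-graphs $H$ and $J$, some $T\in\mathcal T(X)$ satisfies $H\preceq T$ and is compatible with $J$.*

*Proof of Theorem 3.* Let $|X|=w=k$. For each $T\in\mathcal T(X)$, take the product

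$$\{H:H\preceq T\}\times\{J:J\text{ is compatible with }T\}\,.$$

It contains only good pairs, and by Theorem 14 these products cover all good pairs.

For the lower bound, let $m=\lfloor(k-1)/5\rfloor$ and assume $m\ge2$. Take $m$ locks on a common core, placing the core and the $m$ sets $L$ in $X$. For a tuple $\boldsymbol\pi=(\pi_1,\dots,\pi_m)$ of permutations, let $J_{\boldsymbol\pi}$ be the $X$-graph consisting of a $\pi_p$-key for each lock $p$. Let $H_{\boldsymbol\pi}$ consist of the locks and another copy of these keys.

By Section 3, the pair $(H_{\boldsymbol\pi},J_{\boldsymbol\rho})$ is good exactly when $\boldsymbol\pi=\boldsymbol\rho$. A product containing only good pairs thus contains at most one pair $(H_{\boldsymbol\pi},J_{\boldsymbol\pi})$. So we need at least $(m!)^m=2^{\Omega(k^2\log k)}$ products. □

## 6 EXACT LEARNING WITHIN A SUPER-STRUCTURE

We now prove Theorem 2. We may assume that $w\le t$, and we put $k=2t+2$. In time $2^{O(t)}n$ we compute a rooted tree-decomposition of $G$ with $O(n)$ bags $X_i$ of size at most $k$. We arrange that each node has at most two children and that the root bag is empty.

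First we note that the relation $\preceq$ can be tested. We have $H\preceq T$ if and only if every member of $\mathcal T(X)$ compatible with $T$ is compatible with $H$. Necessity is clear. For sufficiency, let $J$ be compatible with $T$. Theorem 14 gives a template $T'$ that is compatible with $T$ and satisfies $J\preceq T'$. Then $T'$ is compatible with $H$, and hence so is $J$. For graphs of size $2^{O(k^2\log k)}$, the test therefore takes time $2^{O(k^2\log k)}$, using the algorithm of Korhonen and Lokshtanov (2023).

As in Korhonen and Parviainen (2013), we record an order of each bag and the set of its nodes that have already received parents. To these we add a template. A *label* of a tree node $i$ consists of

- a permutation $\sigma_i$ of $X_i$ and sets $O_i\subseteq S_i\subseteq X_i$;
- a DAG $A^i$ on $X_i$ whose arcs go forward in $\sigma_i$ and end in $O_i$, and whose moralised graph $M_i$ is a subgraph of $G$; and
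- a template $T_i\in\mathcal T(X_i)$.

The *value* of the label is $\sum_{v\in O_i}f_v(A^i_v)$. Let $H_i$ be the union of $M_i$ and the templates of the children of $i$, regarded as an $X_i$-graph. A labelling of the tree is *valid* if the template of the root has tree-width at most $w$ and the following hold at every node $i$.

1. For each child $j$, the permutations $\sigma_i$ and $\sigma_j$ agree on $X_i\cap X_j$.
2. For each child $j$, we have $X_j\setminus X_i\subseteq S_j$. Moreover, $S_i$ is the disjoint union of $O_i$ and the sets $S_j\cap X_i$ of the children.
3. We have $H_i\preceq T_i$.

**Lemma 15.** *The largest total value of a valid labelling equals the optimal score. For a labelling of this value, $\bigcup_iA^i$ is an optimal DAG.*

*Proof.* Both directions use the following process. Start from the graph $\bigcup_iM_i$ and visit the tree nodes, children before parents. At node $i$, replace the terms that make up $H_i$ by $T_i$. These terms meet the remaining terms only in $X_i$, so the replacement turns a graph $H_i\oplus J$ into $T_i\oplus J$. The process ends with the template of the root.

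Take a valid labelling and let $A=\bigcup_iA^i$. By condition 2 and the emptiness of the root bag, every $v\in N$ belongs to exactly one set $O_i$. Hence $f(A)$ is the total value, and the moralised graph of $A$ is $\bigcup_iM_i$, a subgraph of $G$. By condition 1, the permutations can be merged along the tree into one order of $N$, so $A$ is acyclic.

Now run the process backwards. It starts from a graph of tree-width at most $w$, and by condition 3 each replacement preserves this bound. So $A$ has tree-width at most $w$.

Conversely, let $A$ lie within $G$ and have tree-width at most $w$. Each set $A_v\cup\{v\}$ is a clique of $G$. Put $v$ into $O_i$ for one node $i$ whose bag contains this clique, and put the arcs into $v$ into $A^i$. Define the sets $S_i$ by the unions in condition 2, and let the $\sigma_i$ be restrictions of a topological order of $A$. Then conditions 1 and 2 hold.

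Run the process forwards. At each node, Theorem 14 supplies a template $T_i$ that satisfies condition 3 and keeps the tree-width at most $w$. The resulting labelling is valid and has value $f(A)$. □

Each tree node has at most

$$k!\cdot3^k\cdot2^{k^2}\cdot|\mathcal T(X_i)|=2^{O(k^2\log k)}$$

labels. For each node and label, we compute the best total value in its subtree by trying all labels of the at most two children and testing conditions 1–3. This takes time $2^{O(k^2\log k)}$ per node. At the root we choose the best label whose template has tree-width at most $w$, and we recover the labelling by tracing back. This proves Theorem 2.

**Remark 16.** In Section 4, all useful arcs go from $U$ to the demand nodes. Theorem 1 therefore holds even when a topological order of an optimal DAG is supplied. The cost comes from the bound on the tree-width alone.

**Remark 17.** Theorem 1 concerns arbitrary local scores, with $w$ part of the input. It makes no claim about a fixed $w$, or about scores such as BDeu computed from data. Our bounds match up to a constant factor in the exponent, which we have not tried to optimise, and the algorithm has not been implemented.
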